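# Source Separation from Few Cross-Cumulants: a Short Proof and the Role of Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Nadal and Parga asserts that a linear mixture of independent sources has been separated once the outputs $h_i$ are white and the matrix of cumulants $\langle h_i^{k-1}h_j\rangle_c$ is diagonal, for a single order $k\ge3$. For every odd $k$ we derive the whole theorem from one observation: the scalar product of two rows of this matrix is a sum of squares. The proof solves no equation, and sources with a vanishing cumulant need no separate treatment.

The preprint states the theorem for even $k$ as well. There it is false, and we give a counterexample at every even order. We then show, by the same method, that one additional scalar equation restores the full conclusion. We also give a criterion which is valid at all orders and has exactly as many equations as the original one.

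## Introduction

Blind source separation is the task of recovering independent signals from unknown linear combinations of them. Second order statistics determine the answer only up to an orthogonal matrix, and it is customary to determine this matrix from cumulants of some higher order $k$, as in the work of Cardoso [1] and Comon [2]. With $N$ outputs there are of order $N^k$ such cumulants. The main theorem of Nadal and Parga [5, Theorem 1] says that it is enough to cancel $N(N-1)$ of them. It also describes what is left unseparated when some sources have a zero $k$th cumulant. Reduced sets of cross-cumulants were later studied by Zhu, Cao and Ding [9].

The same question has reappeared in the spectral theory of tensors, where it asks whether a diagonal tensor has only one orthonormal basis of eigenvectors. Robeva [8] listed all the eigenvectors of such a tensor. Ribot, Seigal and Zwiernik studied uniqueness of the basis [6, 7], and their Theorem 4.4 in [7] contains the first part of the theorem of Nadal and Parga for odd $k$.

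The parity of $k$ matters. The preprint [5] allows any $k\ge3$, and in that generality the statement is false, so that no proof of it can be given. We claim no novelty for this fact: the distinction between odd and even orders is explicit in [7]. As we recall it, the journal version of [5] also restricts the theorem to odd $k$, and handles general $k$ with a larger family of cumulants, but we have not checked that text. All numbering from [5] refers to the preprint.

Our main contribution is a shorter proof. In section 1 we fix the notation. In section 2 we prove both parts of the theorem for every odd $k$, and compare the argument with earlier ones. In section 3 we turn to even $k$, giving the counterexample and the corrected statements. One complementary proof is placed in the Appendix. The only facts taken for granted are that cumulants are multilinear and that cross-cumulants of independent variables vanish.

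## 1 Mixtures and their cumulants

### 1.1 The model

The data are $\mathbf S=\mathbf M\boldsymbol\sigma$, where $\mathbf M$ is a real invertible $N\times N$ matrix. The sources $\sigma_1,\dots,\sigma_N$ are real, independent and centered, with positive variances and finite moments of order $k$. Let $\mathbf K^0$ be their diagonal covariance matrix. The normalized sources and their $k$th cumulants are

$$\mathbf s=(\mathbf K^0)^{-1/2}\boldsymbol\sigma,\qquad \zeta_a=\langle s_a^k\rangle_c . \tag{1}$$

We number the sources so that $\zeta_a\ne0$ exactly for $a\le L$.

A real $N\times N$ filter $\mathbf J$ produces the outputs $\mathbf h=\mathbf J\mathbf S$. Inside a bracket $\langle\cdot\rangle_c$, a power indicates a repeated argument. Thus $\langle h_i^{k-1}h_j\rangle_c$ is a joint cumulant of order $k$.

### 1.2 From sources to outputs

We have

$$\mathbf h=\mathbf X\mathbf s,\qquad \mathbf X=\mathbf J\mathbf M(\mathbf K^0)^{1/2}. \tag{2}$$

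The covariance of $\mathbf h$ is $\mathbf X\mathbf X^T$. Hence the outputs are *white*, meaning $\langle h_ih_j\rangle_c=\delta_{ij}$, if and only if $\mathbf X$ is orthogonal. Multilinearity and independence give

$$\langle h_{i_1}\cdots h_{i_k}\rangle_c=\sum_a\zeta_a\,X_{i_1a}\cdots X_{i_ka}. \tag{3}$$

A *sign-permutation* is a permutation matrix whose nonzero entries have been given arbitrary signs. We call $\mathbf J$ *separating* if

$$\mathbf X=\mathbf P\begin{pmatrix}\mathbf 1_L&0\\0&\Omega\end{pmatrix} \tag{4}$$

for some sign-permutation $\mathbf P$ and some orthogonal matrix $\Omega$ of size $N-L$. Each source with a nonzero cumulant then has an output of its own, and the other sources remain mixed by $\Omega$.

## 2 Cumulants of odd order

### 2.1 The criterion and its proof

**Theorem 1 (Nadal and Parga).** *Let $k\ge3$ be odd, and consider the conditions*

$$\begin{cases}\langle h_ih_j\rangle_c=\delta_{ij}&\text{for all } i,j,\\ \langle h_i^{k-1}h_j\rangle_c=0&\text{for all } i\ne j.\end{cases} \tag{5}$$

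- *(i) If at most one $\zeta_a$ vanishes, then (5) holds if and only if $\mathbf J\mathbf M(\mathbf K^0)^{1/2}$ is a sign-permutation.*
- *(ii) For any $L$, the solutions of (5) are exactly the separating filters (4), with $\mathbf P$ and $\Omega$ arbitrary.*

*Proof.* Put $C_{ij}=\langle h_i^{k-1}h_j\rangle_c$ and $A_{ia}=\zeta_aX_{ia}^{k-1}$, so that $\mathbf C=\mathbf A\mathbf X^T$ by (3). Conditions (5) say that $\mathbf X$ is orthogonal and $\mathbf C$ is diagonal. If they hold, $\mathbf A\mathbf A^T=\mathbf C\mathbf C^T$ is diagonal, that is,

$$\sum_a\zeta_a^2\,(X_{ia}X_{ja})^{k-1}=0\qquad(i\ne j). \tag{6}$$

Since $k-1$ is even, every term is nonnegative. Therefore

$$\zeta_aX_{ia}X_{ja}=0\qquad\text{for all $a$ and all } i\ne j. \tag{7}$$

Each of the first $L$ columns of $\mathbf X$ is thus a unit vector with a single nonzero entry, equal to $\pm1$. That entry is also alone in its row, because rows are unit vectors. This is the form (4).

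Conversely, a matrix (4) is orthogonal and satisfies (7), so (5) follows from (3). This proves (ii). Part (i) is the case $L\ge N-1$, where $\Omega$ is absent or equal to $\pm1$. ∎

We add two remarks.

1. The proof uses only that the rows of $\mathbf C$ are mutually orthogonal. For white outputs and odd $k$, these $N(N-1)/2$ equations already force separation.

2. The argument tolerates errors in $\mathbf C$. Let $k$ be odd, let the outputs be white, and put $\zeta_*=\max_a|\zeta_a|$. Write the $i$th row of $\mathbf C$ as $\mathbf c_i=C_{ii}\mathbf e_i+\mathbf r_i$, and suppose that $\|\mathbf r_i\|\le\varepsilon$ for all $i$. The rows of $\mathbf C$ have the same lengths as those of $\mathbf A$, which are at most $\zeta_*$. The sum in (6) equals $\mathbf c_i\cdot\mathbf c_j$, so for $i\ne j$ and every $a$,
$$\zeta_a^2(X_{ia}X_{ja})^{k-1}\le \mathbf c_i\cdot\mathbf c_j=C_{ii}C_{ji}+\mathbf r_i\cdot\mathbf c_j\le2\zeta_*\varepsilon .$$

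### 2.2 Comparison with earlier proofs

The proof in the Appendix of [5] begins by deriving the equations $\zeta_aX_{ia}^{k-1}=C_{ii}X_{ia}$. It solves them entry by entry, with an indicator variable recording which entries vanish. It then extracts $(k-2)$th roots and inserts the result in the orthogonality relations, obtaining a sum of nonnegative terms. A second pass deals with zero cumulants: the rows are divided according to whether $C_{ii}=0$, and the sizes of the resulting blocks are matched.

In [7], generic uniqueness (Lemma 3.3) is deduced from Robeva's list of the solutions of these same equations [8, Theorem 2.3]. The orders 3 and 4 (Theorem 4.1) are treated by a computation in dimension two, followed by a reduction through the normal form of an orthogonal matrix. Our comparison is with these arguments; we have not examined the proofs in [9] or that of [7, Theorem 4.4].

Two ingredients of our proof are borrowed. Concluding from a vanishing sum of nonnegative terms is the idea of [5]. The identity $\mathbf C\mathbf C^T=\mathbf A\mathbf A^T$ is a contraction of the cumulant tensor with itself over one index, an operation which Robeva uses to find equations for orthogonally decomposable tensors [8, Lemma 3.5]. The contraction over $k-1$ indices underlies Shraiman's method, as described in [5, section 3.2].

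What we have not seen elsewhere is that the one-index contraction yields the nonnegative sum directly from the hypothesis. This removes the entrywise equations, their solution, the roots and the division into cases. In particular one never divides by $\zeta_a$ or $C_{ii}$, which is why (ii) costs no more than (i).

## 3 Cumulants of even order

Parity was used above only to pass from (6) to (7). For every $k\ge3$ it remains true that an orthogonal $\mathbf X$ has the form (4) if and only if it satisfies (7), and that (4) implies (5).

### 3.1 A counterexample

Let $k\ge4$ be even, suppose that $\zeta_1=\zeta_2\ne0$, and choose the filter giving

$$h_1=\frac{s_1+s_2}{\sqrt2},\qquad h_2=\frac{s_1-s_2}{\sqrt2},\qquad h_i=s_i\quad(i\ge3). \tag{8}$$

These outputs are white. By (3),

$$C_{12}=C_{21}=2^{-k/2}(\zeta_1-\zeta_2)=0,$$

and the other off-diagonal entries of $\mathbf C$ vanish by independence. So (5) holds, although the first two sources are still mixed.

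For a concrete instance, take $L$ centered exponential sources, for which $\zeta_a=(k-1)!$, and $N-L$ Gaussian sources. Any $2\le L\le N$ is allowed. Both parts of the statement in the preprint therefore fail at every even order.

### 3.2 Conditions valid at every order

To exclude solutions such as (8), we bring in the cumulants

$$D_{ij}=\langle h_i^{k-2}h_j^2\rangle_c . \tag{9}$$

For two sources and $k=4$, this cumulant was used as a separation criterion by Mansour and Jutten [4].

**Theorem 2.** *Let $k\ge3$ be any integer and let $L$ be arbitrary. For a filter $\mathbf J$ with white outputs, the following are equivalent:*

- *(a) $\mathbf J$ is separating;*
- *(b) $C_{ij}=0$ for all $i\ne j$, and $\sum_{i\ne j}C_{ii}D_{ij}=0$, the sum being over all ordered pairs of distinct indices;*
- *(c) $C_{ij}=D_{ij}=0$ for all $i<j$.*

*In particular, if at most one $\zeta_a$ vanishes, each of (b) and (c) holds exactly when $\mathbf X$ is a sign-permutation.*

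Condition (b) adds a single equation to (5). Condition (c) involves $N(N-1)$ cumulants of order $k$, as (5) does, and for $k=3$ they are the same cumulants.

*Proof.* For $i\ne j$, every term in the expansion (3) of $C_{ij}$ or $D_{ij}$ contains the factor $\zeta_aX_{ia}X_{ja}$. Hence (a) implies (b) and (c).

For the converses we again use that $\mathbf X$ preserves scalar products. Fix $i\ne j$ and consider the vectors

$$u_a=\zeta_aX_{ia}^{k-1},\qquad v_a=\zeta_aX_{ia}^{k-3}X_{ja}^2,$$

where the factor $X_{ia}^{k-3}$ is absent if $k=3$. By (3), $\mathbf X\mathbf u$ is the $i$th row of $\mathbf C$, and $(\mathbf X\mathbf v)_i=D_{ij}$. So, whenever the $i$th row of $\mathbf C$ vanishes off the diagonal,

$$C_{ii}D_{ij}=\mathbf X\mathbf u\cdot\mathbf X\mathbf v=\mathbf u\cdot\mathbf v=\sum_a\big(\zeta_aX_{ia}^{k-2}X_{ja}\big)^2 . \tag{10}$$

Under (b), summing (10) over all $i\ne j$ gives a vanishing sum of squares. This yields (7), hence (a).

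Under (c), we treat the outputs one at a time, in the manner of deflation methods [3]. We show by induction on $i$ that $\zeta_aX_{ia}X_{ja}=0$ for all $a$ and all $j>i$. Suppose this is known for all indices smaller than $i$. Then $C_{il}=0$ for $l<i$ by (3), while $C_{il}=0$ for $l>i$ by (c). So (10) applies. Its left side vanishes for $j>i$, which completes the induction. We obtain (7), hence (a). ∎

### 3.3 When the original conditions suffice

Without any added equation, (5) still implies separation for almost all values of the nonzero cumulants. This is what the argument of [5] gives when signs are kept, and it is essentially Lemma 3.3 of [7], with zero cumulants allowed.

**Theorem 3.** *Let $k\ge4$ be even. Suppose that*

$$\sum_{a\in T}\pm\,|\zeta_a|^{-2/(k-2)}\ne0 \tag{11}$$

*for every choice of signs and every nonempty set $T\subseteq\{1,\dots,L\}$ on which $\zeta_a$ has constant sign. Then (i) and (ii) of Theorem 1 hold unchanged.*

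The idea is that if two outputs share a source $a\le L$, their covariance is a nonzero multiple of one of the sums (11). The details are in the Appendix.

The hypothesis always holds for $L=1$. For $L=2$ it says that $\zeta_1\ne\zeta_2$, which is necessary by section 3.1. Theorem 4.4 of [7] asserts that, for even $k$, pairwise distinct cumulants suffice for the conclusion of (i) in any dimension. We neither use nor prove that assertion.

## 4 Conclusion

For odd $k$, the criterion of Nadal and Parga, including the case of vanishing cumulants, follows from the identity $\mathbf C\mathbf C^T=\mathbf A\mathbf A^T$. The exponent $k-1$ in (6) also explains the role of parity: for even $k$ the terms can cancel, and the criterion admits solutions which do not separate. The companion identity (10) is a sum of squares at every order, and gives the full conclusion with one more equation or with a modified set of the same size.

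## Appendix: proof of Theorem 3

By the observation opening section 3, it is enough to deduce (7) from (5). With the notation of section 2.1, orthogonality gives $\mathbf A=\mathbf C\mathbf X$. As $\mathbf C$ is diagonal,

$$\zeta_aX_{ia}^{k-1}=C_{ii}X_{ia}\qquad\text{for all } i,a. \tag{12}$$

Suppose that $\zeta_bX_{ib}X_{jb}\ne0$ for some $b$ and some $i\ne j$. Then $C_{ii}$ and $C_{jj}$ are nonzero by (12). The set $T=\{a:X_{ia}X_{ja}\ne0\}$ contains $b$, and for $a\in T$ equation (12) gives

$$\zeta_aX_{ia}^{k-2}=C_{ii},\qquad \zeta_aX_{ja}^{k-2}=C_{jj}.$$

Since $k$ is even, every $\zeta_a$ with $a\in T$ is nonzero and has the sign of $C_{ii}$. Multiplying the two equations determines $|X_{ia}X_{ja}|$. The orthogonality of rows $i$ and $j$ then reads

$$0=\sum_{a\in T}X_{ia}X_{ja}=|C_{ii}C_{jj}|^{1/(k-2)}\sum_{a\in T}\operatorname{sign}(X_{ia}X_{ja})\,|\zeta_a|^{-2/(k-2)},$$

which contradicts (11). ∎
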